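# Nonparametric GARCH at the Edge of Contraction: Minimax Rates and a Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how variance feedback affects the statistical difficulty of nonparametric GARCH models. Let the recursion map be $\beta$-Hölder in $d=p+q$ lags, and let $D$ be its mean-square Lipschitz coefficient in the latent variances. For Gaussian innovations, $\beta\ge2$ and $q<2p$, we find the minimax forecasting risk up to logarithmic factors, uniformly over $D\in[1/2,2]$. It is $(1-D)^{-d/(2\beta+d)}T^{-2\beta/(2\beta+d)}$ below the contraction boundary, $T^{-\beta/(\beta+d)}$ in a shrinking window around it, and $D-1$ above it. The effective dimension therefore doubles at $D=1$. One estimator attains all three rates without knowledge of $D$. Under the usual uniform Lipschitz condition, the same rates are minimax outside a shrinking neighborhood of $D=1$. For all lag orders and all smoothness indices, uniformly consistent forecasting is possible if and only if $D\le1$.

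## 1. Introduction

Financial volatility is highly persistent. GARCH models describe this by feeding past conditional variances into the current one, and fitted models often lie near the boundary of stability (Bollerslev, 1986; Engle and Bollerslev, 1986). In a nonparametric GARCH model, the variance is an unknown function of $p$ past returns and $q$ past variances. The past variances must themselves be rebuilt from the estimated function, so each estimation error is carried into later dates.

Existing theory limits this propagation through a contraction coefficient $D<1$. Bühlmann and McNeil (2002) introduce an iterative estimator under such a condition. Meister and Kreiß (2016) obtain rates for a monotone first-order recursion, and Wechsung and Neumann (2022) treat a contractive count model. Our starting point is Deng, Shen and Chan (2026). They prove that an iterated neural estimator attains the classical rate $T^{-2\beta/(2\beta+p+q)}$ of Stone (1982), up to logarithms, and they give a matching lower bound for $\beta\ge1$. Their results suggest that the latency of the variances costs nothing. However, they hold $D<1$ fixed, and the constants in their upper bound diverge as $D\to1$.

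A separate literature studies invertibility of parametric volatility models. Straumann and Mikosch (2006) and Blasques et al. (2018) use contraction on average, and Sorokin (2011) shows that the usual recursive filter can be inconsistent when its Lyapunov exponent is positive. For recurrent networks, Song (2026) relates approximation error to the contraction margin. To our knowledge, no earlier work determines how the nonparametric minimax risk depends on $D$, or identifies it at $D=1$.

In this paper, we answer both questions through three contributions.

1. We find the minimax risk jointly in $T$ and $D$ under a mean-square Lipschitz condition, which is weaker than the condition of Deng, Shen and Chan. Latency costs the factor $(1-D)^{-d/(2\beta+d)}$ until the risk reaches $T^{-\beta/(\beta+d)}$. The same factor is sharp in their class when $1-D$ is not too small.

2. We show that $D\le1$ is the exact condition for uniformly consistent forecasting. Strict contraction is unnecessary. For $D>1$, every forecasting rule has worst-case error at least of order $D-1$ in large samples.

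3. We construct filters whose approximation errors accumulate like a martingale. A direct contraction argument turns an approximation error $a$ into a squared path error $a^2/(1-D)^2$. Our correction reduces this to $a^2/(1-D)$ without increasing the order of the metric entropy.

Section 2 presents the model and the estimator, Section 3 states the results, and Section 4 discusses what remains open. All proofs are in the supplementary sections that follow the references.

## 2. Model and Corrected-Filter Estimator

### 2.1 The nonparametric GARCH model and its state formulation

Fix $p,q\ge1$ and put $d=p+q$. Let $I=[B_{\min},B_{\max}]$ with $B_{\min}>0$.

**Model 1 (Nonparametric GARCH).** For $t\ge1$,
$$
Y_t=\sigma_t\varepsilon_t,\qquad \sigma_{t+1}^2=f(Y_t,x_t),\qquad x_t=(w_t,S_t),
$$
where $w_t=(Y_{t-1},\dots,Y_{t-p+1})$ and $S_t=(\sigma_t^2,\dots,\sigma_{t-q+1}^2)$. The innovations are independent standard Gaussian variables. The map $f:\mathbb R^d\to I$ and the initial state $x_1\in\mathbb R^{p-1}\times I^q$ are unknown.

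We observe $Y_1,\dots,Y_T$ and write $\mathcal Y_t=\sigma(Y_1,\dots,Y_t)$. For a class $\mathcal C$ of maps, define
$$
\mathcal R_T^{\rm in}(\mathcal C)=\inf_{\widehat\sigma^2}\ \sup_{f\in\mathcal C,\;x_1}\ \frac1T\sum_{t=1}^T\mathbb E(\widehat\sigma_t^2-\sigma_t^2)^2,
$$
where each $\widehat\sigma_t^2$ may use the whole sample. The forecasting risk $\mathcal R_T^{\rm out}(\mathcal C)$ is defined in the same way, with $\widehat\sigma_t^2$ required to be $\mathcal Y_{t-1}$-measurable. Thus $\mathcal R_T^{\rm in}\le\mathcal R_T^{\rm out}$.

We assume neither stationarity nor mixing. Our upper bounds extend to stationary solutions by conditioning on $x_1$.

### 2.2 The corrected-filter estimator

For a map $g:\mathbb R^d\to I$ and a state $x=(w,s)$, write
$$
F_g(y,x)=(g(y,x),s_1,\dots,s_{q-1}),\qquad \Phi_g(y,x)=\big((y,w)_{1:p-1},\,F_g(y,x)\big).
$$
Then $x_{t+1}=\Phi_f(Y_t,x_t)$.

Given an accuracy $a>0$, let $\bar Y_t$ be the projection of $Y_t$ onto $[-R,R]$, where $R=2\{B_{\max}\log(1/a)\}^{1/2}$. A *corrected filter* is a pair $(g,u)$, where $u$ is an $\mathbb R^q$-valued function of the state. It generates $\tilde x_t=(\tilde w_t,\tilde S_t)$ by
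$$
\tilde w_t=(\bar Y_{t-1},\dots,\bar Y_{t-p+1}),\qquad 
\tilde S_{t+1}=F_g\big(\bar Y_t,\tilde w_t,\tilde S_t-u(\tilde x_t)\big). \tag{1}
$$
Section S.1 constructs a finite family $\mathcal P_a$ of such pairs for every $a$ below a constant $a_0$. The estimator has three steps.

1. **Form the candidates.** A candidate $j$ consists of powers of two $a\in[T^{-2},a_0]$ and $n\in[1,2T]$, a pair in $\mathcal P_a$, and a restart value for each date $p,p+n,p+2n,\dots$ up to $T$. Restart values lie in a grid of mesh $a$ in $I^q$.

2. **Run the filters.** Set $\tilde S_t$ to the restart value at each restart date, and use (1) in between. The candidate's forecast $v_t^j$ is the first coordinate of $\tilde S_t$, or $B_{\min}$ if $t<p$.

3. **Return the forecast.** Let the prior $\pi$ be uniform over $(a,n)$ and, given $(a,n)$, uniform over the remaining choices. With $\varphi_v$ the $N(0,v)$ density, set
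$$
\widehat\sigma_t^2=\frac{\sum_j\pi_j\,v_t^j\prod_{i<t}\varphi_{v_i^j}(Y_i)}{\sum_j\pi_j\prod_{i<t}\varphi_{v_i^j}(Y_i)}. \tag{2}
$$

## 3. Statistical Properties

### 3.1 Assumptions

Let $k=\lceil\beta\rceil-1$. The norm $\|f\|_{\mathcal H^\beta}$ is the largest sup norm of the derivatives of order at most $k$, plus the largest $(\beta-k)$-Hölder seminorm of those of order $k$. Fix weights $\omega_1,\dots,\omega_q>0$ with sum one, and put $\|s\|_\omega^2=\sum_j\omega_js_j^2$.

**Assumption 1 (Positivity and smoothness).** We have $f\ge B_{\min}$ and $\|f\|_{\mathcal H^\beta}\le B_{\max}$ on $\mathbb R^d$.

**Assumption 2 (Mean-square feedback).** For all $w\in\mathbb R^{p-1}$, $s\in I^q$ and $s'\in\mathbb R^q$,
$$
\int\{f(y,w,s)-f(y,w,s')\}^2\varphi_{s_1}(y)\,dy\le D^2\|s-s'\|_\omega^2 .
$$

Let $\mathcal M(D)$ be the class of maps satisfying both assumptions. Let $\mathcal U(D)\subset\mathcal M(D)$ consist of those for which $|f(y,w,s)-f(y,w,s')|\le D\|s-s'\|_\omega$ everywhere. For $D<1$, this is the condition of Deng, Shen and Chan (2026). Assumption 2 requires it only on average over the latest return, in the spirit of the moment contraction of Wu and Shao (2004). Both classes increase with $D$.

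Constants $c,C>0$ and the threshold for large $T$ may depend on $(p,q,\beta,\omega,B_{\min},B_{\max})$, but never on $D$. All lower bounds assume $B_{\max}\ge B_0$ for a constant $B_0=B_0(p,q,\beta,\omega,B_{\min})$. Some such condition is needed, because a small Hölder radius itself forces contraction.

### 3.2 Forecast error bounds

Put $\tau_T=T^{-\beta/(\beta+d)}$ and
$$
r_T(D)=\begin{cases}
(1-D)^{-d/(2\beta+d)}\,T^{-2\beta/(2\beta+d)}, & D\le1-\tau_T,\\[2pt]
T^{-\beta/(\beta+d)}, & |D-1|\le\tau_T,\\[2pt]
D-1, & D\ge1+\tau_T.
\end{cases}
$$
The three expressions agree at the two transition points.

**Theorem 1 (Adaptive forecast bound).** *Let $\beta\ge2$ and $q<2p$. For all large $T$, all $D\in[1/2,2]$, all $f\in\mathcal M(D)$ and all initial states, the estimator (2) satisfies*
$$
\frac1T\sum_{t=1}^T\mathbb E(\widehat\sigma_t^2-\sigma_t^2)^2\le C\,r_T(D)(\log T)^p .
$$

The estimator does not use $D$. The order condition covers GARCH(1,1) and every model with $q\le p$. Since all variances lie in $I$, the bound also holds for expected excess QLIKE loss.

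### 3.3 Minimax lower bounds

**Theorem 2 (In-sample lower bounds).** *Let $\beta\ge2$ and $q<2p$. For all large $T$ and all $D\in[1/2,1]$,*
$$
\mathcal R_T^{\rm in}(\mathcal M(D))\ge\frac{c\,r_T(D)}{(\log T)^2},\qquad
\mathcal R_T^{\rm in}(\mathcal U(D))\ge\frac{c\min\{r_T(D),\,T^{-(\beta+1)/(\beta+d+1)}\}}{(\log T)^2}.
$$

These bounds hold even if the initial state is known. Since $\beta+1<2\beta$, the second shows that the classical rate fails by a power of $T$ on $\mathcal U(1)$.

**Theorem 3 (Forecasting floor).** *For any $p,q\ge1$ and $\beta>0$, all $T\ge2$ and all $D\in[1,2]$,*
$$
\mathcal R_T^{\rm out}(\mathcal U(D))\ge c(D-1)-C\,T^{-1}\log T .
$$

This bound holds even if $f$ is known. Whereas Sorokin (2011) proves inconsistency of the recursive filter in specific models, Theorem 3 concerns every forecasting rule. Theorem 1 shows that its order $D-1$ is sharp up to logarithms.

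### 3.4 The phase transition

Write $\approx$ for equality up to constants and powers of $\log T$, uniformly in $D$.

**Corollary 1 (Minimax rates).** *Let $\beta\ge2$, $q<2p$ and $D\in[1/2,2]$. Then*
$$
\mathcal R_T^{\rm out}(\mathcal M(D))\approx r_T(D).
$$
*The same holds for $\mathcal U(D)$ whenever $1-D\ge T^{-(\beta-1)/(\beta+d+1)}$ or $D-1\ge\tau_T$. For $D\le1$, both statements also hold for the in-sample risk.*

The critical rate equals $T^{-2\beta/(2\beta+2d)}$, the regression rate in dimension $2d$. For GARCH(1,1) with $\beta=2$, the risk over $\mathcal M(D)$ is $(1-D)^{-1/3}T^{-2/3}$ until $1-D$ reaches $T^{-1/2}$, and it is $T^{-1/2}$ at the boundary.

The exponent has a simple interpretation. A centered error of size $a$ that is remembered for $n$ dates moves the variance by $a\sqrt n$. Resolving $f$ to accuracy $a$ costs $a^{-d/\beta}/T$. Balancing the two with $n=1/(1-D)$ gives the first regime. The memory can also be cut to $n$ dates by re-estimating the state, at cost $1/n$. Balancing all three terms gives the critical rate.

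**Corollary 2 (Consistency threshold).** *Let $p,q\ge1$ and $\beta>0$ be arbitrary, and fix $D\ge0$. For each of $\mathcal U(D)$ and $\mathcal M(D)$, the minimax forecasting risk tends to zero if and only if $D\le1$. In that case it is at most $CT^{-2\beta/(2\beta+3d)}(\log T)^p$.*

## 4. Conclusion

Latent variances leave the nonparametric rate unchanged when the feedback stays away from the contraction boundary. Near the boundary they cost a specific power of the memory length. At the boundary they double the effective dimension under mean-square feedback, and beyond it they prevent uniformly consistent forecasting.

Several questions remain open.

- For the smaller class $\mathcal U(D)$, our bounds do not match in the window excluded by Corollary 1. At $D=1$ they place the risk between $T^{-(\beta+1)/(\beta+d+1)}$ and $T^{-\beta/(\beta+d)}$, up to logarithms.
- We have not determined sharp rates for $\beta<2$, for $q\ge2p$, for non-Gaussian innovations, or for in-sample estimation when $D>1$.
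- The estimator (2) averages exponentially many filters. It identifies the statistical limit, and a computationally efficient version remains to be found.

---

# Supplementary Materials

Section S.1 constructs the filters. Sections S.2–S.4 prove Theorems 1–3, and Section S.5 proves the corollaries.

Put $W_j=\sum_{i\ge j}\omega_i$, $W=\operatorname{diag}(W_1,\dots,W_q)$ and $\|e\|_W^2=e^\top We$. Since $W_1=1$ and $W_{j+1}=W_j-\omega_j$, Assumption 2 gives
$$
\int\|F_f(y,w,s')-F_f(y,w,s)\|_W^2\,\varphi_{s_1}(y)\,dy\le\|s'-s\|_W^2-(1-D^2)\|s'-s\|_\omega^2. \tag{S.1}
$$
We also use $\mathrm{KL}(\varphi_v\|\varphi_{v'})\le C(v-v')^2$ and $\int|\varphi_v-\varphi_{v'}|\le C|v-v'|$ for $v,v'\in I$.

## S.1 Filter approximation and proof preliminaries

Let $I^+=[B_{\min}/2,2B_{\max}]$ and $\mathcal X=[-R,R]^{p-1}\times(I^+)^q$. For $g$ with values in $I$ and $|y|\le R$, the map $\Phi_g(y,\cdot)$ sends $\mathcal X$ into itself. Throughout, $a\le a_0$ with $a_0$ sufficiently small.

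We use two standard facts on boxes whose sides are bounded below.

- A ball of $\mathcal H^\beta$ on a $k$-dimensional box covered by $V$ unit cubes has sup-norm $\epsilon$-entropy at most $CV\epsilon^{-k/\beta}$ (Kolmogorov and Tikhomirov, 1959).
- Products satisfy the following inequality (Hörmander, 1976, Theorem A.7, applied on boxes of fixed size):
$$
\|\chi_1\chi_2\|_{\mathcal H^\beta}\le C\big(\|\chi_1\|_\infty\|\chi_2\|_{\mathcal H^\beta}+\|\chi_1\|_{\mathcal H^\beta}\|\chi_2\|_\infty\big). \tag{S.2}
$$

By the first fact, the maps satisfying Assumption 1 contain an $a$-net $\mathcal N_a$ for the sup norm on $[-R,R]^p\times[0,2B_{\max}+1]^q$, with $\log|\mathcal N_a|\le CR^pa^{-d/\beta}$.

For the rest of this section, let $\beta\ge2$ and $q<2p$. Call a function $\chi$ *regular* if $\|\chi\|_\infty\le Ca$ and $\|\chi\|_{\mathcal H^\beta}\le C$. The constant may increase over a bounded number of operations. A regular function is $C\sqrt a$-Lipschitz, since each partial derivative is within $C\sqrt a$ of a difference quotient with step $\sqrt a$.

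Given $f$, choose $g\in\mathcal N_a$ within distance $a$, so that $g-f$ is regular. Let $A(y,x)$ be the matrix with $j$th column
$$
a^{-1/2}\{F_g(y,w,s+\sqrt a\,\mathbf e_j)-F_g(y,w,s)\}.
$$
On $[-R,R]\times\mathcal X$,
$$
\|A-\nabla_sF_f\|_\infty\le C\sqrt a,\qquad\|A\|_\infty\le C,\qquad\|A\|_{\mathcal H^\beta}\le Ca^{-1/2}. \tag{S.3}
$$
For $\chi:\mathcal X\to\mathbb R^q$, define
$$
K\chi(x)=\int_{-R}^R A(y,x)^\top\chi(\Phi_g(y,x))\,\varphi_{s_1}(y)\,dy,
$$
and let
$$
\delta_0(x)=\int_{-R}^R A(y,x)^\top\mathbf e_1\,(g-f)(y,x)\,\varphi_{s_1}(y)\,dy .
$$
The function $\delta_0$ is the systematic part of the approximation error. The next lemma splits it into a telescoping term, a term with a short description, and a negligible remainder.

**Lemma S.1 (Low-complexity corrections).** *For every $f$ satisfying Assumption 1, there are a regular $\chi$ and a function $u$ with $\|u\|_\infty\le Ca$ such that*
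$$
\|\delta_0+K\chi-\chi-Wu\|_\infty\le Ca^{3/2}. \tag{S.4}
$$
*As $f$ varies, the pairs $(g,u)$ range over a set $\mathcal P_a$ with $\log|\mathcal P_a|\le CR^pa^{-d/\beta}$.*

*Proof.* We approximate $K^p$ by sampling, as in Maurey's method (Pisier, 1981), and repeat the approximation on the residual, as in Halton (1962).

**Sampling the returns.** Let $\mu$ be the $N(0,4B_{\max})$ density conditioned on $[-R,R]$. Put
$$
K_y\chi(x)=\frac{\varphi_{s_1}(y)}{\mu(y)}A(y,x)^\top\chi(\Phi_g(y,x)),\qquad K_{\mathbf y}=K_{y_1}\cdots K_{y_p}.
$$
Then $K^p=\mathbb EK_{\mathbf y}$ for $\mathbf y\sim\mu^{\otimes p}$. The density ratio and each of its derivatives are bounded on $[-R,R]\times I^+$, uniformly in $R$. In particular, $\|K_{\mathbf y}\chi\|_\infty\le C\|\chi\|_\infty$.

By the chain rule, (S.2) and (S.3), the function $\delta_0$ is regular, and each $K_y$ preserves regularity uniformly in $y$. Moreover, $K_{\mathbf y}\chi(x)$ is $C$-Lipschitz in $(\mathbf y,x)$ when $\chi$ is regular.

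Set $\nu=(2p-q)/(2\beta)>0$, $m=\lceil a^{-\nu}\rceil$ and $k_0=\lceil3/(2\nu)\rceil$. Given a regular $\delta_k$, draw $m$ independent vectors from $\mu^{\otimes p}$. Apply Hoeffding's inequality and a union bound on a grid of mesh $a^2$ in $\mathcal X$. Then round the sampled vectors to a grid of mesh $a^2$. This yields grid vectors $\mathbf y^{k1},\dots,\mathbf y^{km}$ such that
$$
\delta_{k+1}:=K^p\delta_k-\frac1m\sum_{i=1}^mK_{\mathbf y^{ki}}\delta_k
$$
satisfies
$$
\|\delta_{k+1}\|_\infty\le C\sqrt{\frac{\log(1/a)}m}\,\|\delta_k\|_\infty+Ca^2\le a^{\nu/3}\|\delta_k\|_\infty+Ca^2 .
$$
The function $\delta_{k+1}$ is again regular. After the fixed number $k_0$ of rounds, $\|\delta_{k_0}\|_\infty\le Ca^{3/2}$.

**Telescoping.** Define
$$
\chi=\sum_{k=0}^{k_0-1}\sum_{j=0}^{p-1}K^j\delta_k,\qquad u^*=\frac1m\sum_{k=0}^{k_0-1}\sum_{i=1}^mK_{\mathbf y^{ki}}\delta_k .
$$
Both functions are regular, and
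$$
\chi-K\chi=\sum_{k=0}^{k_0-1}(\delta_k-K^p\delta_k)=\delta_0-\delta_{k_0}-u^*.
$$

**Counting.** After $p$ updates, the return block of the state is $(y_p,\dots,y_2)$, whatever the starting state. Hence $K_{\mathbf y}\delta_k$ depends on $\delta_k$ only through the function $s\mapsto\delta_k((y_p,\dots,y_2),s)$ of $q$ variables.

In the formula for $u^*$, replace each of these $k_0m$ functions by an element of a fixed $a^{3/2}$-net of the relevant Hölder ball on $(I^+)^q$. Call the result $Wu$. Then $\|Wu-u^*\|_\infty\le Ca^{3/2}$, which proves (S.4) and $\|u\|_\infty\le Ca$.

The operators $K_y$ depend on $f$ only through $g$. Given $g$, the logarithm of the number of possible $u$ is therefore at most
$$
Ck_0m\{\log(1/a)+a^{-3q/(2\beta)}\}\le Ca^{-d/\beta},
$$
because $\nu+3q/(2\beta)=d/\beta$. ∎

**Proposition S.1 (Tracking error).** *Let $D\in[1/2,2]$ and $f\in\mathcal M(D)$, and take $(g,u)$ from Lemma S.1. Start (1) at a date $t_0\ge p$ from a $\mathcal Y_{t_0-1}$-measurable point of $I^q$ within sup-distance $a$ of $S_{t_0}$. Then, for all $k\ge0$,*
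$$
\mathbb E|\tilde S_{t_0+k}-S_{t_0+k}|^2\le Ca^2\sum_{j=0}^k\lambda^j,\qquad\lambda=1-c_1(1-D)_++C_1\{(D-1)_++a\},
$$
*where $c_1\in(0,1)$ and $C_1$ are constants.*

*Proof.* Each variance coordinate enters the filter with a value in $I$ and is corrected at most $q$ times. Both the corrected and the uncorrected states therefore remain in $\mathcal X$.

Put $e_t=\tilde S_t-S_t$. We use a perturbed Lyapunov function in the sense of Kushner (1984),
$$
V_t=\|e_t\|_W^2+2\langle e_t,\chi(\tilde x_t)\rangle+C_2a^2 .
$$
For large $C_2$, we have $V_t\asymp|e_t|^2+a^2$.

**One-step expansion.** Suppose that $|w_t|_\infty\le R$ and $|Y_t|\le R$. Write $e=e_t$, $\hat e=e-u(\tilde x_t)$ and $\hat x=(w_t,S_t+\hat e)$. Define
$$
\Lambda=F_f(Y_t,\hat x)-F_f(Y_t,x_t),\qquad \Upsilon(y,x)=(g-f)(y,x)\,\mathbf e_1+\chi(\Phi_g(y,x)).
$$
Then $e_{t+1}=\Lambda+(g-f)(Y_t,\hat x)\mathbf e_1$ and $\tilde x_{t+1}=\Phi_g(Y_t,\hat x)$. Since $W_1=1$,
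$$
V_{t+1}=\|\Lambda\|_W^2+2\langle\Lambda,\Upsilon(Y_t,\hat x)\rangle+O(a^2).
$$
Taylor's theorem and (S.3) give $\Lambda=A(Y_t,\tilde x_t)e+O(|e|^2+a)$. The function $\Upsilon$ is $O(a)$ and $C\sqrt a$-Lipschitz in $x$, while $|\hat x-\tilde x_t|\le Ca$. Using $a^{3/2}|e|\le a|e|^2+a^2$, we obtain
$$
V_{t+1}=\|\Lambda\|_W^2+2\langle e,A(Y_t,\tilde x_t)^\top\Upsilon(Y_t,\tilde x_t)\rangle+O(a|e|^2+a^2). \tag{S.5}
$$

**Cancellation of the linear term.** Integrate (S.5) over $|Y_t|\le R$, conditionally on $\mathcal Y_{t-1}$. By (S.1), the first term contributes at most
$$
\|e\|_W^2-2\langle e,Wu(\tilde x_t)\rangle-(1-D^2)\|\hat e\|_\omega^2+Ca^2 .
$$
In the second term, replace the conditional density $\varphi_{\sigma_t^2}$ by $\varphi_{\tilde S_{t,1}}$. This changes the integral by $O(a|e|^2)$ and leaves $2\langle e,(\delta_0+K\chi)(\tilde x_t)\rangle$.

By (S.4), the two linear terms add up to $2\langle e,\chi(\tilde x_t)\rangle+O(a^{3/2}|e|)$. Hence, on $\{|w_t|_\infty\le R\}$,
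$$
\mathbb E[V_{t+1}\mathbf 1\{|Y_t|\le R\}\mid\mathcal Y_{t-1}]\le V_t-(1-D^2)\|\hat e\|_\omega^2+C(a|e|^2+a^2)\le\lambda V_t+Ca^2 .
$$

The probability that one of $Y_t,\dots,Y_{t-p+1}$ is clipped is at most $2pa^2$, and $V_{t+1}$ is bounded. Thus $\mathbb EV_{t+1}\le\lambda\mathbb EV_t+Ca^2$. Iterating from $V_{t_0}\le Ca^2$ proves the claim. ∎

## S.2 Proof of Theorem 1

**Aggregation.** We use the mixture argument of Yang and Barron (1999). Let $P$ be the law of the sample, and let $Q$ have density $\sum_j\pi_j\prod_t\varphi_{v_t^j}(Y_t)$. The conditional density $Q_t$ of $Y_t$ under $Q$ is a mixture of densities $\varphi_v$ with $v\in I$. Its second moment is $\widehat\sigma_t^2$.

The squared Hellinger distance is at most the Kullback–Leibler divergence, so Cauchy–Schwarz gives
$$
(\widehat\sigma_t^2-\sigma_t^2)^2\le\int y^4\big(\varphi_{\sigma_t^2}^{1/2}+Q_t^{1/2}\big)^2dy\int\big(\varphi_{\sigma_t^2}^{1/2}-Q_t^{1/2}\big)^2dy\le C\,\mathrm{KL}(\varphi_{\sigma_t^2}\|Q_t).
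$$
By the chain rule, $\sum_t\mathbb E(\widehat\sigma_t^2-\sigma_t^2)^2\le C\,\mathrm{KL}(P\|Q)$.

Fix $(a,n)$ and the pair from Lemma S.1. Let $j^*$ be the candidate whose restart values are the grid points nearest to the true $S_t$. The index $j^*$ is random, but $\pi_{j^*}$ is deterministic and $v_t^{j^*}$ is $\mathcal Y_{t-1}$-measurable. Bounding the mixture below by its $j^*$ term gives
$$
\mathrm{KL}(P\|Q)\le\log(1/\pi_{j^*})+\sum_t\mathbb E\,\mathrm{KL}(\varphi_{\sigma_t^2}\|\varphi_{v_t^{j^*}}).
$$
Counting the candidates, we conclude that
$$
\frac1T\sum_{t=1}^T\mathbb E(\widehat\sigma_t^2-\sigma_t^2)^2\le C\max_{p\le t\le T}\mathbb E(v_t^{j^*}-\sigma_t^2)^2+C\Big(\frac{a^{-d/\beta}}T+\frac1n\Big)(\log T)^p. \tag{S.6}
$$
By Proposition S.1, the maximum is at most $Ca^2\sum_{j<n}\lambda^j$.

**Choice of accuracy and restart interval.** Suppose first that $1-D\ge\tau_T$. Then $\{(1-D)/T\}^{\beta/(2\beta+d)}\le1-D$. We can therefore take $a\asymp\{(1-D)/T\}^{\beta/(2\beta+d)}$ with a constant so small that $\lambda\le1-c_1(1-D)/2$. Take $n\ge T$. Both $a^2/(1-D)$ and $a^{-d/\beta}/T$ are of order $r_T(D)$.

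Otherwise, $r=r_T(D)$ is at least $\max(\tau_T,|1-D|)$. Take $a\asymp r$ and $n\asymp1/r$. Then $\lambda^j\le C$ for $j\le n$, so the maximum in (S.6) is at most $Cna^2\le Cr$. Also $a^{-d/\beta}/T\le C\tau_T^{-d/\beta}/T=C\tau_T\le Cr$. In both cases, (S.6) proves the theorem. ∎

## S.3 Proof of Theorem 2

We perturb a recursion with memory $1/\kappa$ by bumps that are odd in the latest return. Their effects accumulate as a martingale. We show that the regressors visit many bumps and that most sign patterns produce well-separated paths. An information inequality then completes the proof.

Write $\ell=\log T$ and take $\kappa\in[\tau_T,3/4]$. Set
$$
\rho=1-\kappa,\qquad h=\{\kappa/(T\ell^2)\}^{1/(2\beta+d)},\qquad a=h^\beta,\qquad N=\min\{h^{-d}/\ell,\ \kappa T\}.
$$
Uniformly in $\kappa$,
$$
h^{2\beta-2}\le a=o(\kappa),\qquad Th^d\to\infty,\qquad N\to\infty,\qquad Ta^2/\kappa=o(N). \tag{S.7}
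$$
The last relation follows from $Ta^2/\kappa=h^{-d}/\ell^2=\kappa T(a/\kappa)^2$. We will prove a lower bound $ca^2/\kappa$.

**Construction of alternative recursion maps.** Let $\phi_1(z)=\sum_{j=0}^{q-1}W_{j+1}z^j$, so that $(1-z)\phi_1(z)=1-\sum_j\omega_jz^j$. In the closed unit disk, the right side vanishes only at $z=1$, and $\phi_1(1)>0$. The coefficients of $1/\phi_1$ therefore decay geometrically. Let $C_\phi\ge1$ be their absolute sum. It also bounds the corresponding sum for $\phi(z)=\phi_1(\rho z)$.

Put $b=B_{\min}+1$, $\alpha_0=1/(6C_\phi)$ and $\gamma^2=\alpha_0^2\kappa/(6\ell)$. Note that $a=o(\gamma)$. Set $\alpha=0$ if $q=1$. If $q\ge2$, then $p\ge2$, and we set $\alpha=\alpha_0$. Fix a smooth $H:\mathbb R\to[-1,1]$ that is constant outside a compact interval, with $0\le H'\le1$ and $H(v)=v$ for $|v|\le1/2$.

Consider the cells $Q_k=h(k+[0,1)^d)$, $k\in\mathbb Z^d$, that meet $[1,2]^p\times[b-1,b+1]^q$. Let $\psi$ be smooth, equal to one on $[0,1]^d$, and supported in $(-1/2,3/2)^d$. For $X=(y_1,\dots,y_p,s)$, let $X^-$ be $X$ with the sign of $y_1$ reversed. For signs $\theta=(\theta_k)$, define
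$$
\psi_\theta(X)=\sum_k\theta_k\{\psi(X/h-k)-\psi(X^-/h-k)\}
$$
and
$$
f_\theta(X)=b+H\Big(\sum_{j=1}^q\omega_j\rho^j(s_j-b)+(\alpha+\gamma)\tanh y_1-\alpha\rho\tanh y_2+a\psi_\theta(X)\Big).
$$
We write $\theta=0$ for the map without bumps.

The bumps have bounded overlap. Hence $|\psi_\theta|\le C$, $\|a\psi_\theta\|_{\mathcal H^\beta}\le C$, and $a\psi_\theta$ is $Ch^{\beta-1}$-Lipschitz. Assumption 1 holds once $B_0$ is large enough.

Because $\psi_\theta$ is odd in $y_1$, its cross term with the linear part integrates to zero. The squared coefficient in Assumption 2 is thus at most $\rho^2+Ch^{2\beta-2}$. The uniform coefficient is at most $\rho+Ch^{\beta-1}$, and $h^{\beta-1}=o(\kappa)$ when $\kappa\ge T^{-(\beta-1)/(\beta+d+1)}$. Therefore, for large $T$,
$$
f_\theta\in\mathcal M(1-2\kappa/3),\qquad\text{and}\qquad f_\theta\in\mathcal U(1-2\kappa/3)\ \text{ if }\ \kappa\ge T^{-(\beta-1)/(\beta+d+1)}. \tag{S.8}
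$$

**Linear representation.** Start from $Y_t=0$ for $t\le0$ and $\sigma_t^2=b$ for $t\le1$. For a given return sequence, let $b+v_t^\theta$ be the variance path generated by $f_\theta$, and let $X_t^\theta=(Y_t,x_t^\theta)$. Let $P_\theta$ be the law of the returns under $f_\theta$.

With $U_t=\tanh Y_t$ and the lag operator $L$, define sequences that vanish for $t\le1$ by
$$
z_{t+1}^0=\rho z_t^0+\gamma U_t,\qquad\zeta_{t+1}^\theta=\rho\zeta_t^\theta+a\psi_\theta(X_t^\theta),\qquad\phi(L)\bar v_{t+1}^\theta=z_{t+1}^0+\zeta_{t+1}^\theta+\alpha U_t .
$$
Under any of the models, $U_t$ and every $\psi_\theta(X_t^\theta)$ are centered given $\mathcal Y_{t-1}$. By Azuma's inequality, the event $G=\{\max_{t\le T}|z_t^0|\le\alpha_0\}$ has probability at least $1-2T^{-2}$.

We always have $|\zeta_t^\theta|\le Ca/\kappa=o(1)$, so $|\bar v_t^\theta|\le1/2$ on $G$. Apply $1-\rho L$ to the last recursion. Since $(1-\rho L)\phi(L)=1-\sum_j\omega_j\rho^jL^j$, induction shows that on $G$,
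$$
v_t^\theta=\bar v_t^\theta\quad\text{for all }t\le T\text{ and all }\theta,\text{ including }\theta=0. \tag{S.9}
$$
The increments driving $\zeta^\theta$ are martingale differences, so $\mathbb E_\theta(\zeta_t^\theta)^2\le Ca^2/\kappa$. It follows that
$$
\mathrm{KL}(P_\theta\|P_0)\le C\sum_{t\le T}\mathbb E_\theta(v_t^\theta-v_t^0)^2\le C(Ta^2/\kappa+1)=o(N). \tag{S.10}
$$

**Frequency of visits.** Fix $\theta$ and let $n_k=\#\{t\le T/2:X_t^\theta\in Q_k\}$. We claim that, with $P_\theta$-probability at least $0.9$,
$$
G\text{ holds},\qquad\sum_kn_k\ge cT,\qquad\sum_kn_k^2\le CT^2h^d\ell. \tag{S.11}
$$
Each block of $p$ consecutive returns lies in $[1,2]^p$ with conditional probability at least $c$. Azuma's inequality over disjoint blocks gives the second assertion with probability tending to one. The third assertion takes three steps.

*Step 1: a small-ball bound.* Drop the superscript $\theta$, and put $z_t=z_t^0+\zeta_t$. Let $\bar X_t$ be $X_t$ with $\bar v$ in place of $v$. The vector $Z_t=(z_t,\bar v_t,\dots,\bar v_{t-q+2})\in\mathbb R^q$ is $\mathcal Y_{t-1}$-measurable. It satisfies
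$$
Z_{t+1}=MZ_t+\mathbf bU_t+O(a),
$$
where $M$, $M^{-1}$ and $\mathbf b$ are deterministic and bounded.

Since $z_t=\phi(L)\bar v_t-\alpha U_{t-1}$, the vector $Z_t$ is a Lipschitz function of $\bar X_t$. Run the recursion backward $p-1$ steps. For fixed $x\in\mathbb R^d$, the event $|\bar X_t-x|_\infty\le h$ then confines $Z_{t-p+1}$ to a fixed cube of side $Ch$. It also confines each of $Y_{t-p+1},\dots,Y_t$ to an interval of length $2h$. The latter has probability at most $Ch^p$ given $\mathcal Y_{t-p}$.

With $r=t-d+1$, there is a matrix $\Gamma$ such that
$$
Z_{t-p+1}=M^qZ_r+\Gamma(U_r,\dots,U_{r+q-1})^\top+O(a).
$$
Let $\Gamma'$ be $\Gamma$ with its first row divided by $\gamma$. As $\gamma\to0$, the matrix $\Gamma'$ converges to the map that sends $q$ inputs to the terminal states of the filters $(1-\rho L)^{-1}$ and $\alpha\phi(L)^{-1}$.

This limit is nonsingular. If both terminal states vanish and all later inputs are zero, both outputs are finitely supported. The input polynomial, of degree below $q$, is then divisible by $1-\rho z$ and by $\phi(z)$. These polynomials are coprime and have total degree $q$, so the input is zero. By compactness of $\rho\in[1/4,1]$, both $\Gamma'$ and its inverse are uniformly bounded for large $T$.

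Given $\mathcal Y_{r-1}$, the vector $(U_r,\dots,U_{r+q-1})$ has a bounded density on $[-1,1]^q$. Consequently,
$$
P_\theta(|\bar X_t-x|_\infty\le h\mid\mathcal Y_{r-1})\le Ch^{d-1}\min(1,h/\gamma)\,\mathbf 1\{z_r\in J_x\}, \tag{S.12}
$$
where $J_x$ is an interval of length $C(h+\gamma)$ determined by $x$.

*Step 2: an occupation bound.* We have $z_{t+1}=\rho z_t+\xi_t$. Here $|\xi_t|\le2\gamma$, and $\xi_t$ is conditionally centered with conditional variance at least $c\gamma^2$. In particular, $\mathbb E_\theta|z_t|\le C$.

Let $J$ be a $\mathcal Y_{t_0}$-measurable interval of deterministic length $|J|\ge\gamma$. Choose a convex function $\Xi$ with $0\le\Xi'\le5|J|$, such that $\Xi''$ is the indicator of the $2\gamma$-neighborhood of $\rho J$. For $t>t_0$,
$$
\mathbb E_\theta[\Xi(z_{t+1})\mid\mathcal Y_{t-1}]\ge\Xi(z_t)-5|J|\kappa|z_t|+c\gamma^2\mathbf 1\{z_t\in J\}.
$$
Summing over $t$ gives
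$$
\mathbb E_\theta\#\{t_0<t\le T:z_t\in J\}\le C|J|(1+\kappa T)/\gamma^2\le C|J|T\ell. \tag{S.13}
$$

*Step 3: counting pairs.* For $t\ge t_0+d$, apply (S.12) with $x=\bar X_{t_0}$, and sum over $t$ using (S.13). Since $\min(1,h/\gamma)(h+\gamma)\le2h$,
$$
\mathbb E_\theta\#\{(t_0,t)\in\{1,\dots,T\}^2:|\bar X_t-\bar X_{t_0}|_\infty\le h\}\le CT+CT^2h^d\ell .
$$
On $G$, this count is at least $\sum_kn_k^2$. Markov's inequality and (S.7) prove (S.11).

**Separation of the variance paths.** Let $\Pi$ be the uniform law on sign vectors. Draw $\theta\sim\Pi$, returns from $P_\theta$, and an independent $\theta'\sim\Pi$. Put
$$
\Psi=\sum_{t\le T/2}\{\psi_{\theta'}(X_t^\theta)-\psi_\theta(X_t^\theta)\}^2,\qquad\Delta(\theta,\theta')=\sum_{t\le T}(v_t^{\theta'}-v_t^\theta)^2 .
$$

Condition on $\theta$ and on returns satisfying (S.11). One of the $2^d$ residue classes of $k$ modulo 2 carries at least a fraction $2^{-d}$ of $\sum_kn_k$. Condition also on the $\theta'_k$ outside this class. The contribution to $\Psi$ of a cell $k$ in the class then depends only on $\theta_k'$.

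Reversing $\theta'_k$ changes $\psi_{\theta'}$ by 2 throughout $Q_k$, so one of the two signs contributes at least $n_k$. By Hoeffding's inequality and (S.11), there is $c_2>0$ such that $\Psi\ge c_2T$ except with conditional probability $\exp(-ch^{-d}/\ell)$.

We next pass from $\Psi$ to $\Delta$. Write
$$
\vartheta_t=\zeta_t^{\theta'}-\zeta_t^\theta,\qquad \eta_t=a\psi_{\theta'}(X_t^{\theta'})-a\psi_\theta(X_t^\theta).
$$
Then $\vartheta_{t+1}=\rho\vartheta_t+\eta_t$. Given $(\theta,\theta')$, the $\eta_t$ are martingale differences bounded by $Ca$. Apply the maximal inequality to the Hoeffding supermartingale of $-\sum_t\vartheta_t\eta_t$ with parameter $\kappa/a^2$. Except with probability $\exp(-c_2\kappa T/8)$,
$$
-\sum_{t<n}\vartheta_t\eta_t\le C\kappa\sum_{t<n}\vartheta_t^2+c_2a^2T/8\qquad\text{for all }n\le T .
$$

On $G$, (S.9) gives $\vartheta_t=\phi(L)(v_t^{\theta'}-v_t^\theta)$, and hence $\sum_{t\le T}\vartheta_t^2\le C\Delta$. Choose $n\in(T/2,T]$ with $\vartheta_n^2\le C\Delta/T\le C\kappa\Delta$. Squaring the recursion and summing gives
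$$
\sum_{t<n}\eta_t^2=\vartheta_n^2+(1-\rho^2)\sum_{t<n}\vartheta_t^2-2\rho\sum_{t<n}\vartheta_t\eta_t\le C\kappa\Delta+c_2a^2T/4 .
$$
In the other direction, the Lipschitz bound for $a\psi_{\theta'}$ and (S.7) give
$$
\sum_{t<n}\eta_t^2\ge a^2\Psi/2-Ch^{2\beta-2}\Delta\ge c_2a^2T/2-C\kappa\Delta .
$$
Together these imply $\Delta\ge\Delta_0:=c_3Ta^2/\kappa$ for a constant $c_3>0$.

Thus the probability that (S.11) holds and $\Delta<\Delta_0$ is at most $2e^{-2c_4N}$, for some $c_4>0$. By Markov's inequality, with probability at least $0.8$ over $\theta$ and the returns,
$$
\Pi\{\theta':\Delta(\theta,\theta')<\Delta_0\}\le e^{-c_4N}. \tag{S.14}
$$

**Completion of the lower bound.** For any estimator, define the data-dependent set
$$
\mathcal B=\Big\{\theta':\sum_{t\le T}(\widehat\sigma_t^2-b-v_t^{\theta'})^2<\Delta_0/4\Big\}.
$$
If $\theta\in\mathcal B$ and (S.14) holds, the triangle inequality gives $\Pi(\mathcal B)\le e^{-c_4N}$.

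The event $E=\{\theta\in\mathcal B,\ \Pi(\mathcal B)\le e^{-c_4N}\}$ would have probability at most $e^{-c_4N}$ if $\theta$ were independent of the returns. The data-processing inequality and (S.10) therefore give
$$
\mathbb P(E)\le\frac{\mathrm{MI}(\theta;Y_{1:T})+\log2}{c_4N}\le\frac{\max_\theta\mathrm{KL}(P_\theta\|P_0)+\log2}{c_4N}\to0,
$$
where MI denotes mutual information. Hence $\mathbb P(\theta\notin\mathcal B)\ge1/2$ for large $T$, and the Bayes risk is at least
$$
\frac{\Delta_0}{8T}\ge c\,\kappa^{-d/(2\beta+d)}\,T^{-2\beta/(2\beta+d)}\,\ell^{-2}.
$$

For $\mathcal M(D)$, take $\kappa=\max\{3(1-D)/2,\ \tau_T\}$. For $\mathcal U(D)$, take $\kappa=\max\{3(1-D)/2,\ T^{-(\beta-1)/(\beta+d+1)}\}$. By (S.8), the alternatives belong to the required class. Substitution gives the two stated bounds. ∎

## S.4 Proof of Theorem 3

We construct a model in which the returns stabilize the variance, while nearby variance paths driven by the same returns move apart. We then use an entropy balance of the kind that underlies data-rate theorems in control (Nair and Evans, 2004).

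**Construction.** Keep $b,H,\phi_1,C_\phi,\alpha_0$ from Section S.3, and put $\bar W=\phi_1(1)$. For $Y\sim N(0,b+v)$,
$$
m(v):=\mathbb E(e^{-b/2}-\cos Y)=e^{-b/2}(1-e^{-v/2}).
$$
Choose $C_3$ such that $C_3\,z\,m(z/\bar W)\ge2z^2$ for $|z|\le\alpha_0$. Fix a smooth, odd, compactly supported function $g_0$ with
$$
g_0(z)=z\ \text{ for }|z|\le\alpha_0/2,\qquad zg_0(z)\le z^2,\qquad g_0(\alpha_0)=-2C_3 .
$$
Let $\eta=c_5(D-1)$ for a small constant $c_5$. We may assume $\eta\ge1/T$, since otherwise the claim is trivial. Define
$$
f(y,w,s)=b+H\Big(\sum_j\omega_j(s_j-b)+\eta\Big\{g_0\Big(\sum_jW_j(s_j-b)\Big)-C_3(e^{-b/2}-\cos y)\Big\}\Big).
$$
Its uniform Lipschitz coefficient is at most $1+C\eta\le D$, so $f\in\mathcal U(D)$ for large $B_0$.

Draw $z_1$ uniformly from $[-\sqrt\eta,\sqrt\eta]$. Set $w_1=0$, and set $v_t=\sigma_t^2-b=z_1/\bar W$ for all $t\le1$. As long as $H$ acts as the identity, $z_t=\phi_1(L)v_t$ satisfies
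$$
z_{t+1}=z_t+\eta\{g_0(z_t)-C_3(e^{-b/2}-\cos Y_t)\}. \tag{S.15}
$$
For small $c_5$, the right side has derivative at least $1/2$ in $z_t$. By the choice of $g_0(\pm\alpha_0)$, it maps $[-\alpha_0,\alpha_0]$ into itself. Thus $|v_t|\le C_\phi\alpha_0<1/2$, and induction shows that (S.15) holds at all dates.

**Expansion along the path.** The increments of $z_t$ are $O(\eta)$, and the coefficients of $1/\phi_1$ decay geometrically. Hence $v_t=z_t/\bar W+O(\eta)$. Squaring (S.15) gives
$$
\mathbb Ez_{t+1}^2\le(1-2\eta)\mathbb Ez_t^2+C\eta^2 .
$$
It follows that $\mathbb Ez_t^2\le C\eta$ and $\mathbb P(|z_t|>\alpha_0/2)\le C\eta$. For small $c_5$,
$$
\mathbb E\log\{1+\eta g_0'(z_t)\}\ge\eta-C\eta^2\ge\eta/2 .
$$

**Entropy balance.** Given $Y_{1:T}$, the map $z_1\mapsto z_{T+1}$ is smooth and increasing, with derivative $\prod_{t\le T}\{1+\eta g_0'(z_t)\}$. Write $\mathsf h$ for differential entropy. The change-of-variables formula gives
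$$
\mathsf h(z_1\mid Y_{1:T})\le\mathsf h(z_{T+1}\mid Y_{1:T})-T\eta/2\le\log(2\alpha_0)-T\eta/2 .
$$
Since $\mathsf h(z_1)=\log(2\sqrt\eta)$, we obtain $\mathrm{MI}(z_1;Y_{1:T})\ge T\eta/2-C\log T$.

Take any forecasting rule and project it onto $I$, which does not increase its loss. Let $Q$ have density $\prod_t\varphi_{\widehat\sigma_t^2}(Y_t)$. Then
$$
\mathrm{MI}(z_1;Y_{1:T})\le\mathbb E\,\mathrm{KL}(P_{z_1}\|Q)\le C\sum_{t\le T}\mathbb E(\widehat\sigma_t^2-\sigma_t^2)^2 .
$$
The two bounds on the mutual information prove the theorem. ∎

## S.5 Proofs of the corollaries

**Proof of Corollary 1.** Theorem 1 gives all upper bounds, since $\mathcal U(D)\subset\mathcal M(D)$ and $\mathcal R_T^{\rm in}\le\mathcal R_T^{\rm out}$.

For $D\le1$, the lower bounds follow from Theorem 2. For $\mathcal U(D)$, note that $r_T(D)\le T^{-(\beta+1)/(\beta+d+1)}$ when $1-D\ge T^{-(\beta-1)/(\beta+d+1)}$. For $1<D\le1+\tau_T$, use $\mathcal M(1)\subset\mathcal M(D)$. For $D\ge1+\tau_T$, use Theorem 3 and $T^{-1}\log T=o(\tau_T)$. ∎

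**Proof of Corollary 2.** For $D>1$, Theorem 3 and the nesting of the classes rule out consistency.

For $D\le1$, use the estimator (2) with the uncorrected pairs $(g,0)$, $g\in\mathcal N_a$. The derivation of (S.6) applies to this family for all $p$, $q$ and $\beta$. Choose $g$ within distance $a$ of $f$. The error $e_{t+1}=\tilde S_{t+1}-S_{t+1}$ differs from $F_f(Y_t,w_t,\tilde S_t)-F_f(Y_t,w_t,S_t)$ by at most $a$, unless one of the last $p$ returns is clipped. Clipping has probability at most $2pa^2$, and the difference is always bounded.

By (S.1) and Minkowski's inequality,
$$
(\mathbb E\|e_{t+1}\|_W^2)^{1/2}\le(\mathbb E\|e_t\|_W^2)^{1/2}+Ca .
$$
The maximum in (S.6) is therefore at most $Cn^2a^2$. Taking $\epsilon=T^{-\beta/(2\beta+3d)}$, $n\asymp\epsilon^{-2}$ and $a\asymp\epsilon^3$ bounds the risk by $C\epsilon^2(\log T)^p$. ∎
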